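# A short proof of the weak-selection threshold for public goods games with inertia on transitive graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Szolnoki derived the critical synergy factor $r^\star$ above which weak selection favors cooperation in the linear public goods game with inertia on a finite transitive graph. Their derivation rests on two results from identity-by-descent theory. We give a self-contained proof that needs no mutation, ancestral random walks, or neutral correlations. Adding one explicit quadratic form to the number of cooperators cancels its expected change to first order in the selection strength, and the value of this form at full cooperation gives $r^\star$. The result holds for uniformly placed initial cooperators on every finite, connected, non-complete regular graph whose nodes all lie in equally many triangles. On these graphs, inertia raises $r^\star$ exactly when two neighbors share more groups, on average, than two randomly chosen distinct players.

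**Highlights**

- The weak-selection threshold on transitive graphs follows from one cancellation
- The proof quotes no result from evolutionary graph theory
- The same argument covers death-birth, birth-death, and pairwise comparison updating

## 1. Introduction

Whether cooperation spreads on a graph depends on the updating rule as well as on the game. Wang and Szolnoki [1] studied the spatial public goods game under an imitation rule with inertia, in which a player gives extra weight to its own strategy. Their main result, Eq. (13) of Ref. [1], is the critical synergy factor for weak selection on finite transitive graphs. It extends work on the same game without inertia [2] and on two-player games with a weighted focal player [3].

The known approaches to such thresholds have two stages. First, a perturbation theorem expresses the effect of selection through correlations in the neutral process. Second, these correlations are computed. In Ref. [1], both stages rely on the identity-by-descent method [4]. The quoted inputs are a criterion for success and a low-mutation expansion, which are Eqs. (5) and (10) of that paper. The coalescent approach [5,6] has the same two stages. It applies to arbitrary graphs, including for public goods games [7], and is reviewed in Ref. [8].

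The work closest to ours concerns the donation game on regular graphs. Chen [9] obtained the first-order fixation probability for randomly placed cooperators, with the same dependence on their number as in Eq. (14) below. Chen, McAvoy, and Nowak [10] treated arbitrary initial configurations, and their first-order coefficient is already a quadratic function of the configuration. They reach it by applying Chen's perturbation theorem and evaluating three time integrals of the voter model with coalescing random walks.

Our goal is to prove the result of Ref. [1] without either stage. We write down a quantity that the process *with* selection conserves in expectation, up to second order, and compare its initial and final values. Correcting a function so as to cancel its drift is the classical perturbed test function idea [11]. Exact martingales have been used for fixation on graphs with constant fitness [12], and a polynomial ansatz has been used for weak selection in well-mixed populations [13]. What we add is that, in the present model, the correction can be read directly from the payoff and imitation matrices, so there is no equation to solve. We have not found this argument in the literature.

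The proof uses a first-order Taylor expansion and the finiteness of the mean absorption time, which we verify. It also settles two points that are not proved in Ref. [1]: the sign of the denominator of $r^\star$, and the validity of the threshold for more than one initial cooperator.

## 2. Model

We use the dynamics of Ref. [1]. There are $N\ge2$ agents on a connected undirected graph of degree $k$, without loops or multiple edges. We assume that all nodes lie in equally many triangles, as they do on every transitive graph. If $\Gamma$ is the adjacency matrix, the three-step return probability $p^{(3)}=(\Gamma^3)_{ii}/k^3$ is then independent of $i$. The group $\Omega_i$ consists of $i$ and its neighbors, and has size $G=k+1$.

A state is a vector $s\in\{0,1\}^N$, where $s_i=1$ denotes cooperation. The number of cooperators is $N_C=\sum_i s_i$. With contribution $c>0$ and synergy factor $r$, agent $i$ has payoff $\pi_i=cu_i$, where

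$$
u_i=\frac1G\sum_{g\in\Omega_i}\Big(\frac rG\sum_{j\in\Omega_g}s_j-s_i\Big). \tag{1}
$$

Let $\tau\in\mathbb R$ be the inertia and put $w=\mathrm e^\tau$. The selection strength is $\delta=c/\kappa$, where $\kappa>0$ is the noise parameter. In each step, a uniformly chosen agent $i$ copies an agent $j\in\Omega_i$ with probability

$$
W(s_i\gets s_j)\propto
\begin{cases}
w\,\mathrm e^{\delta u_i}, & j=i,\\
\mathrm e^{\delta u_j}, & j\ne i.
\end{cases} \tag{2}
$$

Full defection $\mathbf 0$ and full cooperation $\mathbf 1$ are absorbing. Let $\rho(s)$ be the probability of reaching $\mathbf 1$ from $s$, and let $\rho_n$ be its average over all states with $n$ cooperators. As in Section 4 of Ref. [1], success is measured against the initial fraction of cooperators. Cooperation is *favored* if $\rho_n>n/N$ for all sufficiently small $\delta>0$, and *disfavored* if $\rho_n<n/N$ for all such $\delta$.

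Throughout, the graph, $r$, and $\tau$ are fixed as $\delta\to0$. Error terms are uniform in $s$, because there are finitely many states.

## 3. Theoretical analysis

We first write the payoffs in matrix form. Section 3.2 constructs the almost conserved quantity, and Section 3.3 evaluates it at absorption to obtain $r^\star$.

### 3.1. Payoff calculation

Summing over a group is multiplication by $I+\Gamma$, so Eq. (1) reads

$$
u=Ms,\qquad M=\frac r{G^2}(I+\Gamma)^2-I. \tag{3}
$$

Define

$$
Q=\frac{wI+\Gamma}{k+w},\qquad K=(I+Q)M. \tag{4}
$$

The matrix $Q$ contains the copying probabilities at $\delta=0$. Both $Q$ and $K$ are polynomials in $\Gamma$, hence symmetric. Their row sums are $1$ and $2(r-1)$, respectively.

The diagonal entries of $\Gamma$, $\Gamma^2$, and $\Gamma^3$ are $0$, $k$, and $k^3p^{(3)}$. Therefore all diagonal entries of $K$ have the same value,

$$
d=\frac{(k+2w)(rG-G^2)+rkm}{(k+w)G^2},\qquad\text{where } m=2+k^2p^{(3)}. \tag{5}
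$$

Since $km=\big(\Gamma(I+\Gamma)^2\big)_{ii}=\sum_j\Gamma_{ij}|\Omega_i\cap\Omega_j|$, the number $m$ is the mean number of groups shared by two neighbors.

### 3.2. Updating strategies

Let $v_i$ be the expected change of $s_i$, given that agent $i$ is chosen. By Eq. (2),

$$
\begin{aligned}
v_i&=\frac{\sum_jQ_{ij}s_j\mathrm e^{\delta u_j}}{\sum_jQ_{ij}\mathrm e^{\delta u_j}}-s_i\\
&=(Qs)_i-s_i+\delta\Big(\sum_jQ_{ij}s_ju_j-(Qs)_i(Qu)_i\Big)+\mathcal O(\delta^2).
\end{aligned} \tag{6}
$$

Write $\Delta f$ for the expected change of a function $f(s)$ in one step. Only one agent changes at a time. Hence, if $f$ is affine in each $s_i$ separately, we have exactly

$$
N\Delta f=\sum_i v_i\,\frac{\partial f}{\partial s_i}. \tag{7}
$$

We apply this formula twice. First take $f=N_C$, which amounts to summing Eq. (6) over $i$. Since $Q$ is symmetric with unit row sums, and $(I-Q^2)M=(I-Q)K$,

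$$
N\Delta N_C=\delta\big(s^{\mathsf T}u-s^{\mathsf T}Q^2u\big)+\mathcal O(\delta^2)
=\delta\,s^{\mathsf T}(I-Q)Ks+\mathcal O(\delta^2). \tag{8}
$$

Next, subtract $d$ from *every* entry of $K$:

$$
H=K-d\,\mathbf 1\mathbf 1^{\mathsf T}. \tag{9}
$$

The matrix $H$ is symmetric with zero diagonal. Thus $\frac12s^{\mathsf T}Hs$ is affine in each $s_i$ and has gradient $Hs$. Moreover, $(I-Q)H=(I-Q)K$, because $(I-Q)\mathbf 1=0$. Since $v=-(I-Q)s+\mathcal O(\delta)$, Eq. (7) gives

$$
N\Delta\big(\tfrac12s^{\mathsf T}Hs\big)=v^{\mathsf T}Hs=-s^{\mathsf T}(I-Q)Ks+\mathcal O(\delta). \tag{10}
$$

Adding $\delta$ times Eq. (10) to Eq. (8) cancels the first-order terms. In every state,

$$
\Phi(s)=N_C+\frac\delta2\,s^{\mathsf T}Hs
\qquad\text{satisfies}\qquad
\Delta\Phi=\mathcal O(\delta^2). \tag{11}
$$

### 3.3. The critical synergy factor

Let $s(t)$ be the state after $t$ steps, with $s(0)=s$, and let $T$ be the absorption time. There is an $\varepsilon>0$ such that, for all states and all $0\le\delta\le1$, a given agent is chosen and copies a given neighbor with probability at least $\varepsilon$. By connectedness, every mixed state contains a defector next to a cooperator. From any state, absorption within $N$ steps therefore has probability at least $\varepsilon^N$. It follows that $\mathbb E[T]\le N\varepsilon^{-N}$, a bound independent of $\delta$.

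Summing Eq. (11) up to absorption now gives

$$
\mathbb E\big[\Phi(s(T))\big]-\Phi(s)=\mathbb E\sum_{t<T}\Delta\Phi(s(t))=\mathcal O(\delta^2). \tag{12}
$$

Every row of $H$ sums to $-\Lambda$, where $\Lambda=Nd-2(r-1)$. The two possible final values are therefore $\Phi(\mathbf 0)=0$ and $\Phi(\mathbf 1)=N(1-\delta\Lambda/2)$. Equation (12) says that $\rho(s)\Phi(\mathbf 1)=\Phi(s)+\mathcal O(\delta^2)$, that is,

$$
\rho(s)=\frac{N_C}N+\frac\delta{2N}\big(\Lambda N_C+s^{\mathsf T}Hs\big)+\mathcal O(\delta^2). \tag{13}
$$

If $n$ cooperators are placed uniformly, then $s_is_j$ has mean $n(n-1)/[N(N-1)]$ for $i\ne j$. Hence $s^{\mathsf T}Hs$ has mean $-\Lambda n(n-1)/(N-1)$, and

$$
\rho_n=\frac nN+\delta\,\frac{n(N-n)}{2N(N-1)}\,\Lambda+\mathcal O(\delta^2). \tag{14}
$$

It remains to find the sign of $\Lambda$. Substituting Eq. (5) gives

$$
(k+w)G^2\Lambda=(C+Dw)\,r-(A+Bw), \tag{15}
$$

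with the same four constants as in Ref. [1]:

$$
A=(N-2)kG^2,\quad B=2(N-1)G^2,\quad C=k\big[N(G+m)-2G^2\big],\quad D=2G(N-G).
$$

Suppose that the graph is not complete, so that $N>G$ and $D>0$. If $N\ge2G$, then $C>0$ because $m>0$. If $N<2G$, any two groups have at least $2G-N$ common members, so $m\ge2G-N$ and $C\ge k(N-G)(2G-N)>0$. On the complete graph, $m=N=G$, so $C=D=0$ and $\Lambda<0$. We have proved the following.

**Theorem.** *Consider a finite connected simple graph of degree $G-1\ge1$ whose nodes all lie in equally many triangles, for example a transitive one. Let $\tau\in\mathbb R$, and place $n$ cooperators uniformly at random, where $1\le n\le N-1$. If the graph is not complete, then weak selection favors cooperation for $r>r^\star$ and disfavors it for $r<r^\star$, where*

$$
r^\star=\frac{(N-2)(G-1)G^2+2(N-1)G^2\mathrm e^\tau}
{N(G-1)^3p^{(3)}+N(G-1)(G+2)-2(G-1)G^2+2G(N-G)\mathrm e^\tau} \tag{16}
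$$

*and the denominator is positive. On the complete graph, the denominator vanishes and cooperation is disfavored for every $r$.*

Equation (16) is the main result of Ref. [1]. As there, no claim is made at $r=r^\star$, where the first-order term vanishes.

### 3.4. Discussion

In this section the graph satisfies the assumptions of the theorem and is not complete.

#### 3.4.1. Other success criteria and updating rules

For a single cooperator, $s^{\mathsf T}Hs=0$. By Eq. (13), it takes over with probability $1/N+\delta\Lambda/(2N)+\mathcal O(\delta^2)$ from any position. By Eq. (14), a uniformly placed single defector takes over with probability $1-\rho_{N-1}=1/N-\delta\Lambda/(2N)+\mathcal O(\delta^2)$. Comparing the two fixation probabilities therefore gives the same threshold.

The simulations of Ref. [1] start from randomly assigned strategies. If each agent initially cooperates with probability $1/2$, independently of the others, averaging Eq. (14) gives the fixation probability $1/2+\delta\Lambda/8+\mathcal O(\delta^2)$. The threshold is again $r^\star$.

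The proof is unchanged at $w=0$, which is death-birth updating, and gives $r^\star=A/C$. Ordinary imitation is the case $w=1$. As $\tau\to+\infty$, Eq. (16) tends to $B/D=(N-1)G/(N-G)$, which Appendix A shows to be the birth-death threshold. This recovers the connection between the three rules observed in Ref. [1].

#### 3.4.2. When inertia hinders cooperation

Since $r^\star=(A+B\mathrm e^\tau)/(C+D\mathrm e^\tau)$, the derivative $\partial r^\star/\partial\tau$ has the sign of

$$
BC-AD=2NkG^2\big[(N-1)m-kG\big]. \tag{17}
$$

We have $\sum_{j\ne i}|\Omega_i\cap\Omega_j|=G^2-G=kG$, so two randomly chosen distinct agents share $kG/(N-1)$ groups on average. Inertia thus raises the threshold exactly when neighbors share more groups than this on average. Because $m\ge2$, it suffices that $N>1+kG/2$.

The condition holds on the periodic $L\times L$ lattices of Ref. [1] whenever the $k$ neighbors are distinct and the graph is not complete. Indeed, the infinite square lattice has $m=2,5,7,14$ for $G=5,9,13,25$, and periodic identification can only increase the overlaps. This settles $L\ge4,4,5,7$, respectively. The remaining cases $(G,L)=(5,3)$ and $(25,6)$ have $m=3$ and $m=52/3$, and also make Eq. (17) positive.

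Reference [1] states the inequality $\partial r^\star/\partial\tau>0$ without restriction, but it does not extend to all transitive graphs. The complete bipartite graph with three nodes on each side has $N=6$, $G=4$, and $m=2$. Its threshold is

$$
r^\star=\frac{48+40\,\mathrm e^\tau}{3+4\,\mathrm e^\tau},
$$

which decreases from $16$ to $10$ as inertia grows.

## 4. Numerical checks

Monte Carlo simulations on lattices are reported in Ref. [1]. We add two checks that can be made by hand and are independent of the proof.

On a single edge, the first change of strategy ends the process. Equation (2) gives

$$
\rho_1=\frac{1+w\mathrm e^{-\delta}}{2+2w\cosh\delta}=\frac12-\frac{w\,\delta}{2(1+w)}+\mathcal O(\delta^2).
$$

This agrees with Eq. (14), since here $\Lambda=-2w/(1+w)$.

On the cycle with four nodes, Eq. (1) becomes $u_i=2rN_C/9+(r/9-1)s_i$. At $r=9$, all agents have equal payoffs in every state, so the process is exactly neutral for every $\tau$. In agreement with this, Eq. (16) gives $r^\star=(36+54w)/(4+6w)=9$.

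## 5. Conclusion

On a finite connected transitive graph, the first-order drift of the number of cooperators is cancelled by the neutral drift of one quadratic form. The matrix of this form is $(I+Q)M$ with its common diagonal value subtracted from every entry, and the critical synergy factor is the value of $r$ at which its rows sum to zero.

The argument needs linear payoffs and a constant diagonal. For general graphs, coalescent methods [5–7] remain the appropriate tool. As in Ref. [1], weak selection is taken at fixed population size and inertia, and limits in $N$ or $\tau$ are taken afterward.

## Appendix A. Birth-death and pairwise comparison

Consider any rule in which one agent at a time copies a neighbor, with each such event having probability bounded below for $0\le\delta\le1$. Define $v_i=N\Delta s_i$, so that Eq. (7) still holds. The derivation of Eq. (14) then uses only

$$
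v=-(I-Q)s+\mathcal O(\delta),\qquad
\sum_iv_i=\delta\,s^{\mathsf T}(I-Q)Ks+\mathcal O(\delta^2), \tag{A1}
$$

where $Q$ is symmetric with unit row sums, and $K$ is symmetric with constant diagonal $d$ and constant row sums $\sigma$. The result is Eq. (14) with $\Lambda=Nd-\sigma$. We verify Eq. (A1) for two further rules on the graphs of Section 2, writing $P=\Gamma/k$.

Under birth-death updating, agent $j$ is chosen with probability proportional to $F_j=\mathrm e^{\delta u_j}$ and passes its strategy to a uniformly chosen neighbor. With bars denoting population means,

$$
v_i=\sum_jP_{ij}\frac{F_j}{\bar F}(s_j-s_i),\qquad
\frac{F_j}{\bar F}=1+\delta(u_j-\bar u)+\mathcal O(\delta^2).
$$

The entries of $(I-P)s$ sum to zero, so $\sum_iv_i=\delta\,s^{\mathsf T}(I-P)u+\mathcal O(\delta^2)$. Hence Eq. (A1) holds with $Q=P$ and $K=M$.

Under pairwise comparison with inertia, a uniformly chosen agent $i$ copies a uniformly chosen neighbor $j$ with probability $1/(1+w\mathrm e^{\delta(u_i-u_j)})$. With $a=1/(1+w)$,

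$$
v_i=\sum_jP_{ij}(s_j-s_i)\big[a+\delta a(1-a)(u_j-u_i)\big]+\mathcal O(\delta^2).
$$

Thus $\sum_iv_i=2\delta a(1-a)\,s^{\mathsf T}(I-P)u+\mathcal O(\delta^2)$, and Eq. (A1) holds with $Q=I-a(I-P)$ and $K=2(1-a)M$.

The matrix $M$ has diagonal $r/G-1$ and row sums $r-1$. For both rules, $\Lambda$ is therefore a positive multiple of $N(r/G-1)-(r-1)$. If the graph is not complete, both have the threshold

$$
r^\star=\frac{(N-1)G}{N-G}.
$$

In particular, inertia does not move the pairwise comparison threshold, as found in Appendix A of Ref. [1].
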